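# A Lai–Robbins theorem for unknown matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player repeatedly plays a zero-sum matrix game against an arbitrary opponent. It knows neither the matrix nor the number of columns. It never sees the opponent's moves, and observes only its own payoff, perturbed by Gaussian noise. Adversarial bandit algorithms bring its payoff per trial to the value of the game at the rate $T^{-1/2}$.

We show that for almost every game the optimal rate is $(\ln T)/T$, and we determine the constant. One algorithm loses at most $(c^*(M)+o(1))\ln T$ relative to the value, for every matrix $M$ in an open set of full measure. No uniformly good algorithm improves this constant on a set of positive measure. The constant is the sum of a Lai–Robbins term, paid for ruling out the unused rows, and a spectral term, paid for learning a mixed strategy while the opponent exploits each error.

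**Keywords:** unknown matrix games, adversarial bandit problem, asymptotic efficiency

## 1 Introduction

In the problem of the unknown game, posed by Baños [2] and studied by Megiddo [11], a player chooses a row of a hidden matrix while an opponent chooses a column. The player is told its own payoff and nothing else. With the matrix in hand it could secure the value $v$ of the game on every trial. Its *value regret* is the amount by which its expected return over $T$ trials falls short of $vT$.

Auer, Cesa-Bianchi, Freund and Schapire [1, Theorem 9.3] bounded the value regret by $O(\sqrt T)$, treating the game as an adversarial bandit problem. They also explained why their $\Omega(\sqrt T)$ lower bound for bandits is compatible with the $O(\ln T)$ bound of Lai and Robbins [9]: the hard instance changes with $T$. An unknown game lies between these two models. The matrix stays fixed as $T$ grows, but the opponent may adapt to the horizon and to the player. One may therefore ask which of the two rates applies.

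There are reasons to expect $\sqrt T$. An optimal mixed strategy can be estimated only to within $t^{-1/2}$ after $t$ trials, and the opponent can punish an error in proportion to its size. Moreover, the player does not know which column produced any of its observations.

Nevertheless, we prove that for almost every matrix the optimal value regret is

$$\Big(\sum_{i\text{ unused}}\frac{\Delta_i}{K_i}+\Lambda+o(1)\Big)\ln T ,$$

in the sense of Theorems 4.1 and 5.1. The sum has the form found by Lai and Robbins, and it is their constant when the matrix has one column. The term $\Lambda$ is the sum of the positive eigenvalues of an explicit matrix, and is positive exactly when the equilibrium is mixed. The logarithmic upper bound also holds in the noise-free setting of [1], uniformly over time (Corollary 4.5).

Two observations lead to the upper bound. First, against a no-regret player, the opponent must use its columns with nearly their equilibrium frequencies or concede a surplus. Those frequencies are typically distinct, so they serve as labels by which payoffs in different rows can be assembled into columns. Second, an opponent who exploits an error reveals its direction. A correction of size $1/t$ then limits the loss on trial $t$ to order $1/t$.

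The closest earlier results need more feedback or use a lower benchmark.

- O'Donoghue, Lattimore and Osband [12] obtain value regret $\tilde O(\sqrt T)$ when the opponent's moves are seen.
- Maiti, Jamieson and Ratliff [10] obtain polylogarithmic value regret when a noisy copy of the whole matrix is seen on every trial. With bandit feedback they obtain it for $2\times2$ games with observed moves.
- Ito, Luo, Maiti, Tsuchiya and Wu [7] obtain logarithmic regret from payoffs alone. Their benchmark is the pure-strategy maximin payoff, which is below $v$ whenever the player needs to mix.

These papers allow more general noise than we do. Some restriction is unavoidable in our setting: Section 6 shows that $\sqrt T$ is necessary for certain degenerate games, and also when payoffs are Bernoulli. Our bounds are asymptotic for a fixed game, and the lower-order terms decay very slowly.

We use several known ideas. Adjusting an estimated equilibrium in response to the opponent's play comes from [10]. Estimating a model, testing it and then committing to it is standard in the work following Lai and Robbins [3, 5]. We also use projected gradient ascent [17], steps of size $1/t$ [6], one-step estimators [16] and the identifiability of Gaussian mixtures [15]. The lower bound adapts the van Trees inequality [4], and its almost-everywhere form follows Rissanen [13]. The opponent in that bound resembles Kyle's informed trader [8].

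## 2 Notation and terminology

A *game* is a matrix $M\in[0,1]^{n\times m}$ with value $v$. On trial $t$ the opponent, who knows $M$ and the whole past, chooses a column $j_t$. Simultaneously the player draws a row $i_t$ from a distribution $p_t$. It receives $Y_t$, which is $M_{i_tj_t}$ plus independent $N(0,\sigma^2)$ noise. The player knows $n$, $\sigma>0$ and $T$, and sees only its own rows and payoffs. The value regret is

$$R_T(M)=\sup_{\text{opponents}}\mathbf E\sum_{t=1}^T(v-Y_t).$$

We write $g_t$ for column $j_t$ of $M$, and $\mathbf E_t$ for expectation given the past and $j_t$. For a stretch of trials, $\bar q$ is the empirical distribution of the columns played. The norm $|\cdot|$ is Euclidean.

The positive constants $C,c$ depend only on $M$ and $\sigma$, and may change from line to line. Terms $o(1)$ vanish as $T\to\infty$, uniformly over opponents and histories. We always take $T$ sufficiently large.

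**Regular games.** A game is *regular* if the following hold.

1. Its entries lie in $(0,1)$ and are distinct within each row.
2. It has optimal strategies $p,q$ with supports $I,J$ of the same size $k$, and $A=M_{IJ}$ is invertible. Moreover $(Mq)_i<v$ for $i\notin I$, and $(M^\top p)_j>v$ for $j\notin J$.
3. The probabilities $q_j$, $j\in J$, are distinct.

For a square matrix $A'$, let $P(A')$ and $Q(A')$ be the multiples of $A'^{-\top}\mathbf 1$ and $A'^{-1}\mathbf 1$ whose coordinates sum to one. Thus $p=P(A)$ and $q=Q(A)$ on their supports. Let $H\subset\mathbb R^k$ be the space of vectors with sum zero, and $\Pi$ the orthogonal projection onto it.

**Lemma 2.1** *The regular games form an open set of full measure.*

**Proof.** Openness follows from the continuity of $P,Q$ and the strict inequalities. By the Shapley–Snow theorem [14], every game of positive value has an invertible square submatrix $A$ for which $P(A),Q(A)$ are optimal. For a given position of this submatrix, regularity fails only if an entry is 0 or 1, two entries coincide, a coordinate of $P(A)$ or $Q(A)$ vanishes, two coordinates of $Q(A)$ coincide, or an outside row or column ties with the value. Each of these is a nontrivial algebraic condition. □

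**Lemma 2.2** *Let $M$ be regular, let $q'$ be any distribution on the columns, and put $g=(Mq')_I$. Then*

$$\|q'-q\|_1\le C\big(|\Pi g|+q'(J^c)\big).\tag{1}$$

*For $0<\rho\le\min_{i\in I}p_i$,*

$$\max_{w\in H,\ |w|\le\rho}(p+w)\cdot g\ \ge\ v+c\rho\|q'-q\|_1.\tag{2}$$

*In particular, $\max_{i\in I}(Mq')_i\ge v+c\|q'-q\|_1$.*

**Proof.** The number $p\cdot g-v$ lies between $c\,q'(J^c)$ and $q'(J^c)$. Hence $|g-v\mathbf 1|\le C(|\Pi g|+q'(J^c))$. Also $g-v\mathbf 1=A(q'_J-q_J)+O(q'(J^c))$, and inverting $A$ gives (1). The left side of (2) equals $p\cdot g+\rho|\Pi g|$, so (2) follows from (1). □

Thus $q$ is unique, and by symmetry so is $p$.

**The constant.** Let $\phi_a$ be the density of $N(a,\sigma^2)$, and for a vector $a$ put $f_{a,q}=\sum_jq_j\phi_{a_j}$. For $i\notin I$ define

$$\Delta_i=v-(Mq)_i,\qquad K_i=\min\big\{\mathrm{KL}(f_{M_i,q}\,\|\,f_{a,q}) : a\in[0,1]^J,\ q\cdot a\ge v\big\},$$

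where $M_i$ is row $i$. By compactness $K_i>0$. It is continuous in $M$, since $v<1$ makes the constraint strictly feasible.

Next consider the statistical model with parameter $(A',q')$ in which one observes $i\sim p$ and $Y\sim f_{A'_i,q'}$. Let $\mathcal I$ be its Fisher information at $(A,q)$, on the tangent space $\mathbb R^{k\times k}\times H$. It is nonsingular, because the functions $e^{ay},ye^{ay}$ for distinct $a$ are linearly independent. Put

$$F(A',q')=\big(P(A'),\ \Pi A'q'\big),\qquad \Sigma=DF\,\mathcal I^{-1}DF^\top ,$$

with the derivative taken at $(A,q)$. The first component of $F$ is the strategy the player should use. The second records which rows the opponent's play currently favors.

The map $DF$ is onto $H\times H$. Indeed, a perturbation with $dA^\top p=-A^\top x$ gives $dP=x$, and $\Pi A$ is invertible on $H$. So $\Sigma$ is positive definite. Define

$$\Lambda=\text{the sum of the positive eigenvalues of }\ \tfrac12\,\Sigma^{1/2}\begin{pmatrix}0&\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix}\Sigma^{1/2},\tag{3}$$

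with $\Lambda=0$ if $k=1$, and let

$$c^*(M)=\sum_{i\notin I}\frac{\Delta_i}{K_i}+\Lambda .$$

This function is continuous on the regular games. For $m=1$ it equals $\sum_i2\sigma^2/\Delta_i$.

Both the upper and the lower bound use $\Lambda$ through the following decomposition.

**Lemma 2.3** *There are linear maps $W_+,W_-:H\times H\to\mathbb R^{k-1}$ and an invertible linear map $S:H\to\mathbb R^{k-1}$ such that*

$$x\cdot g=|W_+(x,g)|^2-|W_-(x,g)|^2,\qquad W_+(x,g)-W_-(x,g)=Sx .$$

*The pair $(W_+,W_-)$ is invertible. Under $N(0,\Sigma)$, the vectors $W_+$ and $W_-$ are independent and $\mathbf E|W_+|^2=\Lambda$. The norms of $W_\pm$ and $S^{\pm1}$ are locally bounded in $A$.*

**Proof.** By Sylvester's law of inertia, the matrix in (3) has $k-1$ positive and $k-1$ negative eigenvalues. Expand $\Sigma^{-1/2}(x,g)$ in an orthonormal eigenbasis, and multiply each coordinate by the square root of the absolute eigenvalue. Let $W_+$ and $W_-$ collect the coordinates of each sign. This gives every assertion that does not involve $S$.

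On the subspace $x=0$ we have $|W_+|=|W_-|$, and both maps are bijective there. After composing $W_-$ with an orthogonal map, they agree there. Then $W_+-W_-$ is surjective and depends only on $x$, which defines $S$. The norm bounds follow because the eigenvalues of $\Sigma$ and of (3) are locally bounded away from zero and infinity. □

**Gradient ascent.** The subroutine **Ascent** has a closed convex set $\mathcal K$ of vectors indexed by some of the rows, a step $\kappa$, and an initial point $u_1\in\mathcal K$. After trial $t$ it forms $\hat g_t(i)=Y_t\mathbf 1\{i_t=i\}/p_t(i)$ on those rows. It then lets $u_{t+1}$ be the projection of $u_t+\kappa\hat g_t$ onto $\mathcal K$.

**Lemma 2.4** *If $p_t(i)\ge\gamma$ on the rows concerned, then over $N$ trials*

$$\mathbf E\sum_tu_t\cdot g_t\ \ge\ \mathbf E\max_{u\in\mathcal K}\Big(\sum_tu\cdot g_t-\frac{|u-u_1|^2}{\kappa}\Big)-\frac{C\kappa N}{\gamma}.$$

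**Proof.** Expanding $|u_{t+1}-u|^2$ and summing gives, for all $u\in\mathcal K$,

$$\sum_t(u_t-u_1)\cdot\hat g_t\ge(u-u_1)\cdot\sum_t\hat g_t-\frac{|u-u_1|^2}{2\kappa}-\frac\kappa2\sum_t|\hat g_t|^2 .$$

Replacing $\sum\hat g_t$ by $\sum g_t$ on the right costs at most $|u-u_1|^2/(2\kappa)+\frac\kappa2|\sum(\hat g_t-g_t)|^2$. Maximize over $u$ and take expectations, using $\mathbf E_t\hat g_t=g_t$ and $\mathbf E_t|\hat g_t|^2\le C/\gamma$. □

**Parameters.** We use throughout

$$L=\ln T,\quad \omega=\frac1{\ln\ln L},\quad \rho=\omega^2,\quad\delta=\omega^6,\quad \tau=\lceil\omega^{-6}\rceil,\quad N_0=\lceil L^{1.2}\rceil,\quad N_1=\lceil L^{1.1}\rceil .$$

Note that $\exp(\omega^{-b})=L^{o(1)}$ for each fixed $b$.

## 3 Upper bounds when the equilibrium is roughly known

We first suppose that the player is given $I$ and a rough estimate $\hat A$ of $A$. If $k=1$ it plays the single row of $I$ and has no regret, so let $k\ge2$.

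Put $\hat p=P(\hat A)$, $\hat q=Q(\hat A)$ and $\hat\theta=(\hat A,\hat q)$. In this section $\mathcal I$, $W_+$ and $S$ are computed from $\hat A$. Let $\psi(i,y)$ be $\mathcal I^{-1}$ times the score of the model at $\hat\theta$, so that $|\psi(i,y)|\le C(1+|y|)$. Define

$$h(A',q')=\sum_{i,j}\hat p_i\,q'_j\int\psi(i,y)\,\phi_{A'_{ij}}(y)\,dy .$$

This function is smooth, and affine in $q'$. It satisfies $h(\hat\theta)=0$ and $Dh(\hat\theta)=\mathrm{Id}$.

> **Algorithm Track**
>
> **Parameters:** a set $I$ of $k$ rows and a $k\times k$ matrix $\hat A$.
>
> **Initialization:** number the trials from $t=\tau$. Set $u_\tau=\hat p$ and $\tilde A=\hat A$.
>
> **Repeat for** $N=\tau,2\tau,4\tau,\dots$ The *epoch* $N\le t<2N$ is cut into *blocks* of $\tau$ trials.
>
> 1. Set $\tilde\theta=(\tilde A,Q(\tilde A))$. Let $w_t,w'_t$ be two copies of **Ascent** on $\{w\in H:|w|\le\rho\}$ with step $\rho/(nN)$. Restart $w_t$ from 0 in every block, and $w'_t$ from 0 in every epoch.
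> 2. On each trial play $p_t=u_t+w_t+w'_t$ and compute
> $$Z_t=\psi(i_t,Y_t)\,\hat p_{i_t}/p_t(i_t),$$
> $$(\xi_t,\zeta_t)=F(\tilde\theta)+DF(\tilde\theta)\,Dh(\tilde\theta)^{-1}\big(Z_t-h(\tilde\theta)\big),$$
> $$d_t=W_+(\xi_t-u_t,\zeta_t)+\omega S(\xi_t-u_t).$$
> Let $u_{t+1}$ be the projection of $u_t+S^{-1}d_t/t$ onto $\{u\in\hat p+H:|u-\hat p|\le\rho\}$, in the norm $|S\,\cdot|$.
> 3. At the end of the epoch let $\bar Z$ be the average of its $Z_t$. Minimize $|h(A',q')-\bar Z|$ over $|A'-\hat A|\le\rho^2$ and $q'\in\hat q+H$ with $|q'-\hat q|\le\rho$. Let $\tilde A$ be the minimizing matrix.

Figure 1: Pseudo-code of algorithm **Track**.

The main iterate is $u_t$. The terms $w_t,w'_t$ cost almost nothing, and they earn a surplus whenever the column frequencies drift away from $q$. That surplus pays for the estimation errors which such a drift can cause.

**Theorem 3.1** *Let $M$ be regular, and suppose that $|\hat A-A|=O(\omega^5)$ after a permutation of the columns. Over any fixed number of trials up to $T$, the value regret of **Track** is at most $(\Lambda+o(1))L$. On every trial, $\mathbf E_tY_t\ge v-C\rho$.*

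The last assertion holds because $|p_t-p|\le C\rho$. The first is proved in three lemmas. Write

$$s_t=S(p-u_t),\qquad \Phi_t=(t-1)|s_t|^2,\qquad \eta=|\tilde A-A|\le2\rho^2 .$$

**Lemma 3.2** *For each epoch there are functions $\alpha,\beta$ of the column, determined at its start, with mean zero under $q$ and with $|\alpha|\le C$, $|\beta|\le C\eta$, such that*

$$v-u_t\cdot g_t+\mathbf E_t[\Phi_{t+1}-\Phi_t]\le\frac{\Lambda+o(1)+\alpha(j_t)}t+s_t\cdot\beta(j_t)-\omega|s_t|^2+\frac{C\eta^4}\omega-c\,\mathbf 1\{j_t\notin J\}.$$

**Proof.** The set onto which we project contains $p$. Hence $|s_{t+1}|\le|s_t-d_t/t|$, and

$$\Phi_{t+1}-\Phi_t\le|s_t|^2-2s_t\cdot d_t+|d_t|^2/t.\tag{4}$$

Set $\alpha=0$ and $\beta=0$ outside $J$. If $j_t\notin J$, then $v-u_t\cdot g_t\le-c+C\rho$, while the expectation of (4) is at most $C\rho+C/\tau$. This proves the claim for such trials.

Now let $j_t=j\in J$, and write $\mathbf E_t(\xi_t,\zeta_t)=(p,\Pi g_t)+b(j)$. The bias $b(j)$ is a smooth function of $\tilde A$. It vanishes at $\tilde A=A$, because $h$ and $F$ are affine in $q'$. So $|b(j)|\le C\eta$.

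The average $\sum_jq_jb(j)$ is the error of the linearization of $F\circ h^{-1}$ about $h(\tilde\theta)$, evaluated at $h(A,q)$. It is therefore $O(\eta^2)$. Thus, for a function $\beta$ as in the statement,

$$\mathbf E_td_t=W_+(p-u_t,\Pi g_t)+\omega s_t-\tfrac12\beta(j)+O(\eta^2).\tag{5}$$

Since $p\cdot g_t=v$, Lemma 2.3 gives

$$v-u_t\cdot g_t=(p-u_t)\cdot\Pi g_t=2s_t\cdot W_+(p-u_t,\Pi g_t)-|s_t|^2.\tag{6}$$

Finally, $d_t=W_+\big(DF(\hat\theta)\psi(i_t,Y_t)\big)+O(\omega)(1+|Y_t|)$. Under the model at $\hat\theta$, the vector $DF(\hat\theta)\psi$ is centered, and its covariance is the matrix $\Sigma$ of $\hat A$. By Lemma 2.3 and continuity,

$$\mathbf E_t|d_t|^2=\Lambda+o(1)+\alpha(j)$$

for a function $\alpha$ as in the statement. Add (6) to the expectation of (4), substitute (5), and use $C\eta^2|s_t|\le\omega|s_t|^2+C\eta^4/\omega$. □

For an epoch, let $V$ be the number of trials with $j_t\notin J$. Let $X=\|\sum_t(\mathbf e_{j_t}-q)\|_1$, where $\mathbf e_j$ is a unit vector, and let $X_b$ be the same quantity for a block $b$. Put $e(x)=x\,\mathbf 1\{x>\omega^{-2}\}$.

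**Lemma 3.3** *For an epoch, or an initial segment of it made of whole blocks, the expected regret plus the expected increase of $\Phi$ is at most*

$$(\Lambda+o(1))\sum_t\frac1t+C\omega+\frac{C\tau^2}{\sqrt N}+\mathbf E\Big[\frac C\omega\,e(\eta^2N)-cV-\frac{c\rho X^2}N\Big].$$

**Proof.** Apply Lemma 2.4 to each run of $w_t$ and of $w'_t$, with the comparison point $\frac\kappa2\sum\Pi g_t$. This point has norm at most $\rho$. Using (1) and $V\le N$, we get

$$\mathbf E\sum_t(w_t+w'_t)\cdot g_t\ge\mathbf E\Big[\frac{c\rho}N\Big(X^2+\sum_bX_b^2\Big)-C\rho V\Big]-C\rho.\tag{7}$$

Next we sum Lemma 3.2 over a block $b$. Let $s$ be the shortest of the vectors $s_t$ in the block. Since $\beta$ has mean zero,

$$\sum_{t\in b}s_t\cdot\beta(j_t)\le C\eta|s|X_b+C\eta\tau\sum_{t\in b}|s_{t+1}-s_t| .$$

The first term is at most $\omega\sum_{t\in b}|s_t|^2+C\eta^2X_b^2/(\omega\tau)$. The second has conditional expectation at most $C\eta\tau^2/N$. Likewise,

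$$\sum_{t\in b}\frac{\alpha(j_t)}t\le\frac{CX_b}N+\frac{C\tau^2}{N^2}\le\frac CN\Big(\frac{X_b^2}{\sqrt\tau}+\sqrt\tau\Big)+\frac{C\tau^2}{N^2}.$$

Sum over the at most $N/\tau$ blocks and subtract (7). Since $\tau^{-1/2}=o(\rho)$, half of the term $c\rho\sum X_b^2/N$ absorbs the terms $CX_b^2/(N\sqrt\tau)$. Apart from terms in the statement, what remains is

$$\Big(\frac{C\eta^2}{\omega\tau}-\frac{c\rho}{N}\Big)\sum_bX_b^2+C\eta\tau+\frac{C\eta^4N}\omega .\tag{8}$$

If $\eta^2N\le\omega^{-2}$, the coefficient of $\sum X_b^2$ is at most $(C\omega^3-c\omega^2)/N<0$. The other two terms are then at most $C\tau^2/\sqrt N$.

Otherwise use $X_b\le2\tau$ and $\eta\tau\le\eta^2N+\tau^2/N$. They bound (8) by $C\eta^2N/\omega+C\tau^2/N$. □

**Lemma 3.4** *Let $\eta_+$ be the error of the estimate computed at the end of an epoch. Then*

$$\mathbf E\,e(2N\eta_+^2)\le C\omega^2+C\rho^2\,\mathbf E[V+X^2/N].$$

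**Proof.** Let $\nu=|\sum_t(Z_t-\mathbf E_tZ_t)|/N$. The increments have bounded fourth moments, so $\mathbf E\nu^4\le C/N^2$.

If $X/N>\rho/2$, then $\eta_+\le2\rho^2\le4\rho X/N$. Otherwise, obtain $q^\circ$ from $\bar q$ by moving all the mass outside $J$ to one column of $J$. The pair $(A,q^\circ)$ is feasible in step 3, and $|h(A,q^\circ)-\bar Z|\le\nu+CV/N$. On the convex feasible set $Dh=\mathrm{Id}+O(\rho)$, so $\eta_+\le C(\nu+V/N)$. In both cases

$$\eta_+\le C(\nu+\eta'),\qquad\text{where }\ \eta'=\min\{\rho^2,V/N\}+\rho X/N .$$

When $\eta'\ge\nu$, use $e(x)\le x$ and $N\eta'^2\le2\rho^2(V+X^2/N)$. When $\eta'<\nu$, use $e(x)\le\omega^2x^2$ and the bound on $\mathbf E\nu^4$. □

**Proof of Theorem 3.1.** A final incomplete block costs at most $\tau$, so we may ignore it. Sum Lemma 3.3 over the $O(L)$ epochs. In the first epoch $e(\eta^2N)=0$. In each later epoch, Lemma 3.4 bounds $\mathbf E\,e(\eta^2N)/\omega$ by $C\omega+C\omega\rho\,\mathbf E[V+X^2/N]$, where $V,X,N$ belong to the preceding epoch. The negative terms of that epoch absorb the second summand.

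Since $\Phi_\tau\le C\tau$ and $\Phi\ge0$, the regret is at most $(\Lambda+o(1))L+C\omega L+C\tau^2=(\Lambda+o(1))L$. □

## 4 Upper bounds for an unknown game

We now supply **Track** with its input. A *hypothesis* is a regular game $\hat M$ with $n$ rows and rational entries, whose optimal column strategy $\hat q$ has full support. We mark its associated objects with hats. We require each of the following to be at least $\omega$:

- the positive coordinates of $\hat p$ and $\hat q$;
- the distances between different coordinates of $\hat q$;
- the distances between different entries of the same row;
- the numbers $\hat K_i$.

Given a phase of $N$ trials, define for $1\le l\le\lceil\delta^{-2}\rceil$

$$c_{il}=\frac1N\sum_t\frac{\mathbf 1\{i_t=i\}}{p_t(i)}\,e^{(\sigma\pi l)^2/2}\cos(\pi lY_t).$$

The conditional mean of the $t$-th summand is $\cos(\pi lM_{ij_t})$. The phase is *accurate* on row $i$ if every $c_{il}$ is within $\delta$ of $\sum_j\bar q_j\cos(\pi lM_{ij})$. A hypothesis *$b$-fits* row $i$ if every $c_{il}$ is within $b\delta$ of $\sum_j\hat q_j\cos(\pi l\hat M_{ij})$.

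> **Algorithm EVT** (Estimate, Verify, Track)
>
> **Repeat** the following *attempt* until the trials run out.
>
> 1. **Estimate.** For $N_0$ trials play **Ascent**, with step $N_0^{-1/2}$, on the distributions that give every row probability at least $N_0^{-1/4}$. Take the first hypothesis in a fixed enumeration that 3-fits all rows. If there is none, end the attempt.
> 2. **Verify.** For $N_1$ trials, play each $i\notin\hat I$ with probability $\gamma_i=(1+3\omega)L/(\hat K_iN_1)$. With the remaining probability follow **Ascent**, with step $N_1^{-1/2}$, on the distributions on $\hat I$ within distance $\rho$ of $\hat p$. End the attempt unless both of the following hold for this phase:
>    - (a) the hypothesis 7-fits all rows of $\hat I$;
>    - (b) for every $i\notin\hat I$ and every $a\in[0,1]^{\hat k}$ with $\hat q\cdot a\ge\hat v$,
>    $$\sum_{t:\,i_t=i}\ell_{i,a}(Y_t)\ge(1+\omega)L,\qquad\text{where }\ \ell_{i,a}=\ln\frac{f_{\hat M_i,\hat q}}{f_{a,\hat q}} .$$
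> 3. **Track.** Run **Track** with $\hat I$ and $\hat A$, playing $\hat p$ if any of its quantities is undefined. End the attempt as soon as the sum of $\hat v-\omega-Y_t$ over this phase exceeds $L/\omega^2$.

Figure 2: Pseudo-code of algorithm **EVT**.

**Theorem 4.1** *For every regular game $M$, with any number of columns, algorithm **EVT** satisfies*

$$R_T(M)\le(c^*(M)+o(1))\ln T .$$

*The same bound holds for the regret over its first $T'$ trials, uniformly in $T'\le T$.*

We record two facts for the proof. The first follows from Azuma's inequality. The summands of $c_{il}$ are bounded by $N_0^{1/4}L^{o(1)}$ in Estimate, so this phase is accurate on all rows except with probability $e^{-\sqrt L}$. In Verify they are bounded by $L^{o(1)}$ for $i\in\hat I$, so this phase is accurate on $\hat I$ except with probability $1/T$.

The second fact is that $\ell_{i,a}(y)$ and its gradient in $a$ are bounded by $C(1+|y|)$, since all the means lie in $[0,1]$.

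The first lemma assembles the columns.

**Lemma 4.2** *Suppose that a phase is accurate on a nonempty set of rows, and that a hypothesis 7-fits those rows. Then there is an injection $\iota$ from the columns of $\hat M$ to those of $M$ such that, on these rows,*

$$|\hat M_{ij}-M_{i\iota(j)}|\le9\omega^5 .\tag{9}$$

*The image $q'$ of $\hat q$ under $\iota$ satisfies $\|q'-\bar q\|_1\le C\delta$.*

**Proof.** Fix one of the rows $i$. Let $\mu$ put mass $\bar q_j$ at each $M_{ij}$, and let $\hat\mu$ put mass $\hat q_j$ at each $\hat M_{ij}$. Their first $\lceil\delta^{-2}\rceil$ cosine moments differ by at most $8\delta$.

The cosine coefficients $a_l$ of a 1-Lipschitz function on $[0,1]$ satisfy $\sum l^2a_l^2\le2/\pi^2$. By Cauchy–Schwarz, $\sum_{l\ge1}|a_l|\le1$ and $\sum_{l>\lceil\delta^{-2}\rceil}|a_l|\le\delta/2$. Hence the integrals of such a function under $\mu$ and $\hat\mu$ differ by at most $9\delta$.

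Apply this to the distance from the set of entries of $M_i$. Since $\hat q_j\ge\omega$, each $\hat M_{ij}$ is within $9\omega^5$ of an entry $M_{i\iota_i(j)}$. The map $\iota_i$ is injective because the entries of $\hat M_i$ are $\omega$-separated.

Moving the atoms of $\hat\mu$ to these entries changes the integrals by at most another $9\delta$. The entries of $M_i$ are fixed and distinct, so the image of $\hat q$ under $\iota_i$ is within $C\delta$ of $\bar q$. Finally, the coordinates of $\hat q$ are $\omega$-separated from each other and from zero, and $C\delta<\omega/2$. So $\iota_i$ does not depend on $i$. □

Call a hypothesis *correct* if $\hat I=I$ and (9) holds on $I$ for an injection with range $J$. Call it *optimistic* if $\hat v\ge v+c_0$, where $c_0>0$ is a sufficiently small constant depending on $M$.

**Lemma 4.3** *A hypothesis that is neither correct nor optimistic passes Verify with probability at most $2/T$.*

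**Proof.** It suffices to bound by $1/T$ the probability that it passes while the phase is accurate on $\hat I$. On that event Lemma 4.2 applies. By (9), $\iota$ and $q'$ are determined by $\hat M$ and $M$, so they are fixed before the phase.

Suppose that $(Mq')_i\le\hat v$ for all $i\notin\hat I$. By (9), $(Mq')_i=\hat v+o(1)$ on $\hat I$. Thus

$$v\le\max_i(Mq')_i\le\hat v+o(1)\le v+2c_0 ,$$

and Lemma 2.2 gives $\|q'-q\|_1\le Cc_0$. For small $c_0$, the support of $q'$ then contains $J$, and each row $i\notin I$ earns at most $v-\Delta_i/2$ against $q'$. The first fact gives $\hat k\ge k$, and the second gives $\hat I\subseteq I$. So the hypothesis is correct, a contradiction.

Hence for some $i\notin\hat I$ the vector $a=(M_{i\iota(j)})_j$ satisfies $\hat q\cdot a>\hat v$. Put $b_j=\int e^{\ell_{i,a}}\phi_{M_{ij}}$. Then $b_j\le C$, and $\sum_jq'_jb_j=\int f_{\hat M_i,\hat q}=1$. By $1+x\le e^x$, the process

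$$\exp\sum_t\Big(\mathbf 1\{i_t=i\}\,\ell_{i,a}(Y_t)-\gamma_i(b_{j_t}-1)\Big)$$

is a supermartingale. On our event,

$$\gamma_i\sum_t(b_{j_t}-1)\le C\gamma_iN_1\|\bar q-q'\|_1\le C\delta L/\omega\le\omega L .$$

Test (b) then forces the supermartingale to reach $e^L=T$, which has probability at most $1/T$. □

Put $B=(c^*(M)+1)L$. We will charge this amount whenever a new attempt is needed.

**Lemma 4.4** *Suppose that Estimate is accurate on all rows and has $\|\bar q-q\|_1\le\delta$. Then it produces a correct hypothesis. Given the outcome of Estimate, the expected regret of Verify plus $B$ times the probability of rejection is at most $(\sum_{i\notin I}\Delta_i/K_i+o(1))L$.*

**Proof.** A close rational approximation to the columns $J$ of $M$ is a hypothesis that 3-fits all rows, so some hypothesis is chosen. By Lemma 4.2 it satisfies (9) on all rows, and $\|q'-q\|_1\le C\delta$. The positive coordinates of $q'$ are at least $\omega$, so $\iota$ has range $J$. The game formed by the columns $J$ is regular, and continuity gives $\hat I=I$ and $\hat K_i=K_i+o(1)$.

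From now on $\bar q$ refers to Verify. Let $N\le N_1$ be its length, which is less than $N_1$ only if the trials run out. By Lemma 2.4 and (2), its expected regret is at most

$$C\sqrt{N_1}+\sum_{i\notin I}\gamma_iN_1\Delta_i-\Big(c\rho-\sum_{i\notin I}\gamma_i\Big)N\,\mathbf E\|\bar q-q\|_1 .$$

The first two terms give the stated bound, and $\sum\gamma_i=o(\rho)$. Rejection requires $N=N_1$. Since $B=o(\rho\delta N_1)$, the last term pays for rejections with $\|\bar q-q\|_1>\delta$. It remains to show that rejection with $\|\bar q-q\|_1\le\delta$ has probability $o(1)$.

The cosine moments of the hypothesis are within $5\delta$ of those of $(M,q)$. So test (a) passes when the phase is accurate.

For test (b), fix $i$ and a feasible $a$. When $\|\bar q-q\|_1\le\delta$, the sum of the conditional means of its terms is

$$\gamma_iN_1\int\ell_{i,a}\,f_{M_i,\bar q}\ \ge\ \gamma_iN_1(\hat K_i-C\omega^5)\ \ge\ (1+2\omega)L .$$

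The deviation from this sum is a martingale of variance at most $CL$. By Chebyshev's inequality, with probability $1-o(1)$ it is below $\omega L/2$ at all $\omega^{-O(1)}$ points of an $\omega^2$-net of the feasible set. Passing from the net to an arbitrary $a$ changes the statistic by at most $C\omega^2\sum_{t:i_t=i}(1+|Y_t|)$. This has expectation $O(\omega^2L)$, so it too is below $\omega L/2$ with probability $1-o(1)$. □

**Proof of Theorem 4.1.** We first bound the third phase.

With a correct hypothesis, the terms $\hat v-\omega-Y_t$ are conditionally sub-Gaussian with mean at most $-\omega/2$. Their partial sums ever exceed $L/\omega^2$ with probability at most $e^{-cL/\omega}\le T^{-2}$. So the attempt ends with probability at most $T^{-2}$, and by Theorem 3.1 the phase has regret at most $(\Lambda+o(1))L$.

With an optimistic hypothesis, $v-Y_t\le\hat v-\omega-Y_t$. The stopping rule bounds the regret of the phase by $L/\omega^2+1+\mathbf E\max_{t\le T}|Y_t|=O(L/\omega^2)$.

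By Lemma 4.3, any other hypothesis contributes at most 2 in expectation through this phase.

Define the *cost* of an attempt as its regret, plus $B$ if another attempt follows. Whatever the outcome of Estimate, the rest of the attempt has expected cost at most $CN_1$. Under the assumptions of Lemma 4.4, it has expected cost at most $(c^*(M)+o(1))L$.

By Lemmas 2.4 and 2.2, $N\le N_0$ trials of Estimate have regret at most $CN_0^{3/4}-cN\,\mathbf E\|\bar q-q\|_1$. If the trials run out in this phase, the cost is therefore at most $o(L)$. Otherwise the expected cost of the attempt is at most

$$CN_0^{3/4}+(c^*(M)+o(1))L+CN_1e^{-\sqrt L}+(CN_1-c\delta N_0)\,\mathbf P\{\|\bar q-q\|_1>\delta\}.$$

Since $N_0^{3/4}=o(L)$ and $N_1=o(\delta N_0)$, this is at most $(c^*(M)+o(1))L\le B$.

Now use induction on the number of remaining trials. The later attempts have total expected regret at most $B$. Hence the total expected regret is at most the expected cost of the first attempt. □

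**Corollary 4.5** *There is a player who knows only $n$ and $\sigma$ and has value regret at most $(4c^*(M)+o(1))\ln T$ as $T\to\infty$, for every regular $M$. With noise-free payoffs, there is a player who knows only $n$ and has value regret $O(\ln T)$ for every regular $M$.*

**Proof.** Run **EVT** with the successive horizons $2^{2^r}$, starting from a large fixed $r$. The logarithms of the horizons begun by time $T$ sum to at most $4\ln T+O(1)$. If the payoffs are noise-free, the player adds standard Gaussian noise to its own observations. □

## 5 Lower bounds on the value regret

Fix $n$ and $m$, both of which the player may now know. A player that ignores a row pays nothing to rule it out, so some consistency must be required, as in [9]. Call a player *uniformly good* if $R_T(M)\le T^{o(1)}$ for almost every $M\in[0,1]^{n\times m}$. By Theorem 4.1, **EVT** is uniformly good.

**Theorem 5.1** *For every uniformly good player and almost every game $M$,*

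$$\limsup_{T\to\infty}\frac{R_T(M)}{\ln T}\ge c^*(M).$$

The proof is in Appendix A. It uses a single opponent who extracts both terms of $c^*(M)$ at once. Since $c^*(M)>0$ whenever $n\ge2$, Theorems 4.1 and 5.1 determine both the rate and its constant.

## 6 Games in which the rate $T^{-1/2}$ is optimal

The next statement holds both for Gaussian noise and for payoffs that are Bernoulli with mean $M_{ij}$.

**Theorem 6.1** *Consider a finite family of games with the same rows, each having an optimal column strategy of full support. Suppose that under these strategies each row has the same payoff distribution in all the games. Suppose also that no row strategy is optimal in all of them. Then every player has $\max_MR_T(M)\ge c\sqrt T$, where $c>0$ depends only on the family.*

**Proof.** The games have a common value $v$. Put $D_M(u)=v-\min_j(M^\top u)_j\in[0,1]$. By compactness, $\sum_MD_M(u)\ge c_1>0$ for all row strategies $u$.

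In the game $M$, let the opponent play a best reply to $p_t$ with probability $\varepsilon$, and its optimal strategy otherwise. The conditional regret is at least $\varepsilon D_M(p_t)$.

Each payoff density is $1+O(\varepsilon)$ times the common one. By the chain rule and Pinsker's inequality, the law of the player's observations is within $C\varepsilon\sqrt T$, in total variation, of a law that does not depend on $M$. Hence

$$\sum_MR_T(M)\ge\varepsilon T\big(c_1-C\varepsilon\sqrt T\big).$$

Take $\varepsilon$ to be a small multiple of $T^{-1/2}$. □

For example, take two rows equal to $(\frac34,\frac14)$ and one equal to $(\frac14,\frac34)$, in the three possible orders. An optimal strategy must give probability $\frac12$ to the odd row, so no strategy is optimal in all three games. Thus Theorem 4.1 cannot extend to all games.

With Bernoulli payoffs, Theorem 6.1 applies to any two completely mixed games with the same value and different optimal row strategies. The logarithmic rate therefore depends on the payoff distribution revealing more than its mean.

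## A Proof of Theorem 5.1

For fixed $T$, the function $R_T$ is continuous in $M$, since the laws of play vary continuously in total variation, uniformly over opponents.

Suppose that the theorem fails. Then there are $\varepsilon>0$, $T_0$ and a set $E$ of regular games, of positive measure, such that

$$R_T(M)\le(c^*(M)-\varepsilon)L\qquad\text{for all }M\in E,\ T\ge T_0 .\tag{10}$$

By Fubini's theorem we may remove a null set from $E$ so that the following also holds. For each $M\in E$ and each row, almost every replacement of that row gives a game on which the regret is at most $T^{o(1)}$.

Let $M^\circ\in E$ be a density point of $E$, with supports $I,J$ and optimal row strategy $p^\circ$. Take $W_\pm$ and $S$ from Lemma 2.3 for $M^\circ$. On the subspace $W_-=0$ we have $W_+=Sx$, so this subspace is the graph $g=\Gamma x$ of a linear map, and

$$x\cdot\Gamma x=|Sx|^2 .$$

Fix a small $r>0$. Below, $C$ and $c$ depend on $M^\circ$ and $\sigma$ but not on $r$. Draw $M$ from a product of $\cos^2$ densities on a small cube centered at $M^\circ$, vanishing on its boundary. This density is at most $2^{nm}$ times the uniform one. We may therefore choose the cube so small that:

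- $\mathbf P\{M\notin E\}\le r^2$;
- all its games are regular, with supports $I,J$;
- $M$, $P(A)$, $Q(A)$, $\Delta_i$, $K_i$ and $c^*$ vary by at most $r/2$ on it.

**The opponent.** We may regard $p_t$ as a function of the player's past rows and payoffs. Let $u_t$ be $p_t$ conditioned on $I$, with $u_t=p^\circ$ if $p_t(I)=0$. Put $x_t=P(A)-u_t$.

Call trial $t$ *near* if $p_t(I)\ge1-r$ and $|u_t-p^\circ|\le r$, and *far* otherwise. This depends only on the player's observations. Let $\lambda_t=1$ on near trials and $\lambda_t=r$ on far ones. The opponent draws its column from the distribution $q_t$ on $J$ determined by

$$\Pi Aq_t=\lambda_t\Gamma x_t .$$

Since $|q_t-Q(A)|\le Cr$, this is a distribution when $r$ is small. Given $M$ and the past, the expected regret of the trial is

$$p_t(I)\,\lambda_t|Sx_t|^2+\sum_{i\notin I}p_t(i)\big(v-(Mq_t)_i\big).\tag{11}$$

All terms are nonnegative, and $v-(Mq_t)_i\ge\Delta_i-Cr$. A far trial costs at least $cr^3$. Let $T_i$ be the number of plays of row $i\notin I$. By (10), for $M\in E$ the expectations of $T_i$ and of the number of far trials are at most $CL/r^3$.

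**Lemma A.1** *For $M\in E$ and $i\notin I$, we have $\liminf_T\mathbf E_MT_i/L\ge1/(K_i+Cr)$.*

**Proof.** Form $M'$ by replacing row $i$, so that its restriction $a$ to $J$ satisfies $q\cdot a>v$ and $\mathrm{KL}(f_{M_i,q}\|f_{a,q})<K_i+r$. These replacements contain a nonempty open set, so we can choose one with $R_T(M')\le T^{o(1)}$.

The value $v'$ of $M'$ exceeds $v$. Indeed, by Lemma 2.2 only $q$ holds the rows of $I$ to $v$, and the new row earns more than $v$ against $q$.

Let $\varsigma$ be the first trial at which row $i$ has been played at least $L^2$ times, or $T$ if there is none. In $M'$, let the opponent follow its rule for $M$ through trial $\varsigma$, and play optimally for $M'$ afterwards. Through trial $\varsigma$, the conditional expected payoff is at most $v+p_t(i)$. Hence

$$R_T(M')\ge(v'-v)\,\mathbf E_{M'}\varsigma-L^2-1 .$$

It follows that the event $\mathcal E=\{T_i<L^2\}$ has probability at most $T^{-1+o(1)}$ under $M'$. Under $M$ its probability tends to one.

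The event $\mathcal E$ is determined by the observations through trial $\varsigma$. The chain rule and data processing for relative entropy give

$$(K_i+Cr)\,\mathbf E_MT_i\ \ge\ \mathbf P_M(\mathcal E)\ln\frac1{\mathbf P_{M'}(\mathcal E)}-\ln2\ \ge\ (1-o(1))L .\qquad□$$

**Lemma A.2** *With $M$ random and $\Lambda=\Lambda(M^\circ)$,*

$$\mathbf E\Big[\mathbf 1\{M\in E\}\sum_{t\text{ near}}|Sx_t|^2\Big]\ge(\Lambda-Cr-o(1))L .$$

**Proof.** We may assume $k\ge2$, so that $\Lambda>0$. Halt the observations after $\lceil L^2\rceil$ far trials, and put $u_t=p^\circ$ from then on. For $M\in E$, halting has probability $o(1)$, uniformly.

Let $\mathcal T$ be the subspace of the tangent space at $M^\circ$ on which $W_-\circ DF=0$. It is parametrized by $dA$, since $\Pi A$ is invertible on $H$. Let $\mathcal I_0$ be the restriction of $\mathcal I$ to $\mathcal T$ in these coordinates.

On a near trial, the derivative of $A\mapsto(A,q_t)$ is within $O(r)$ of this parametrization. So the trial has conditional Fisher information $\mathcal I_0+O(r)$ about $A$. A far trial has information at most $C$.

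Let $U_t$ be the gradient in $A$ of the logarithm of the joint density of $M$ and the observations before trial $t$. The scores of successive trials are martingale differences, and the prior has finite information. Hence, for $t\ge L^3$ and large $T$,

$$\mathbf E[U_tU_t^\top]\preceq t\,(\mathcal I_0+Cr\,\mathrm{Id}).\tag{12}$$

Put $G=S\,DP$, evaluated at $M^\circ$, and $\Xi=G\mathcal I_0^{-1}G^\top$. The Gaussian law $N(0,\mathcal I^{-1})$, conditioned on $\mathcal T$, has covariance $\mathcal I_0^{-1}$. On $\mathcal T$ we have $W_+\circ DF=G$. Thus $\Xi$ is the covariance of $W_+$ given $W_-=0$. By the independence in Lemma 2.3, $\operatorname{tr}\Xi=\Lambda$.

Let $\chi$ be the projection onto the ball of radius $r^{-1/2}$ about the origin, and put

$$z_t=\chi(\sqrt t\,Sx_t),\qquad m_t=\mathbf E|z_t|^2 .$$

The derivative of $\chi$ is positive semidefinite, has norm at most one, and is the identity inside the ball. With the observations held fixed, integrate by parts in $A$. The prior vanishes on the boundary, so

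$$-\mathbf E\big[z_t\cdot G\mathcal I_0^{-1}U_t\big]=\mathbf E\,\mathrm{div}_A\big(\mathcal I_0^{-1}G^\top z_t\big)\ge\sqrt t\,\big(\Lambda\,\mathbf P\{|z_t|<r^{-1/2}\}-Cr\big).$$

The probability is at least $1-rm_t$, by Markov's inequality. By Cauchy–Schwarz and (12), the left side is at most $\sqrt{m_t\,t(\Lambda+Cr)}$. Therefore

$$\sqrt{m_t(\Lambda+Cr)}\ge\Lambda(1-rm_t)-Cr ,$$

which implies $m_t\ge\Lambda-Cr$. Summing gives

$$\mathbf E\sum_{L^3\le t\le T}\frac{|z_t|^2}t\ge(\Lambda-Cr-o(1))L .$$

Each summand is at most $1/(rt)$. So games outside $E$ contribute at most $rL$, and halted plays with $M\in E$ contribute $o(L)$. The far trials of the other plays contribute at most $(L^2+1)/(rL^3)$. For the remaining terms, $|z_t|^2/t\le|Sx_t|^2$. □

**Proof of Theorem 5.1.** Sum (11) over the trials and integrate over $M\in E$. Apply Lemma A.2 to the first term, using $p_t(I)\ge1-r$ on near trials. Apply Lemma A.1 and Fatou's lemma to the second. This gives

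$$\liminf_{T\to\infty}\frac{\mathbf E[\mathbf 1\{M\in E\}\,R_T(M)]}L\ge c^*(M^\circ)-Cr .$$

By (10), the left side is at most $c^*(M^\circ)+r-\varepsilon$. For small $r$ this is a contradiction. □
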